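# Cached Search Has a Temperature Too:

Claude

*Autonomous unpublished manuscript*

## The Noise Hazard Rate Sets Its Plateau, Its Cooling Schedule and Its Growth

*Preprint, January 2027*

**Abstract.** A keep-if-better loop that re-scores its incumbent runs at a temperature set by the verifier's noise. A loop that caches the incumbent's score has no stationary law, because the recorded score rises forever. We show that it has a temperature all the same, set by the hazard rate $h$ of the noise in its upper tail. If $h$ has a finite limit $\beta$, the incumbent converges in law for every irreducible mutation operator on a finite space, and we give the limit explicitly. For reversible operators with small quality steps it is close to the mutation equilibrium tilted by $e^{2\beta f}$, with an error bound free of the dimension and the mixing time. This is twice the inverse temperature of best-of-$N$. When mutations are rare, a database of the top $M$ scores reaches $(M+1)\beta$. If $h$ grows without bound, cached search is exactly an annealing process indexed by its recorded score, and we give a necessary and sufficient condition for it to find the optimum. Among regular noise laws it succeeds on every finite landscape if and only if $h\to\infty$ and $\liminf h(s)/\log s=0$. Gumbel noise is therefore too heavy-tailed and Gaussian noise too light-tailed. For Gaussian autoregressive mutation with Gaussian noise we obtain the first two terms of the growth of true quality. All results are asymptotic in the budget.

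## 1 Introduction

Search loops built around a language model edit a candidate, score the edit with a noisy verifier, and keep the winner. Li (2026) shows that when both candidates are scored afresh at each comparison, the noise acts as a temperature. The stationary law is the mutation equilibrium tilted by an exponential of quality, exactly for Gumbel noise and in a diffusion limit otherwise.

Program databases usually score each proposal once and store the result. The stored score never decreases, so that analysis does not apply. Li solves the case in which proposals ignore the incumbent, which is best-of-$N$, and studies the others empirically.

We ask whether cached search has a temperature anyway, and which feature of the noise sets it. The answer is the hazard rate $h(s)$ of the noise at large $s$.

1. **If $h\to\beta<\infty$, true quality has a plateau for every mutation operator.** The limit law is explicit and depends on the noise only through $\beta$ (Theorem 1). Reversibility is not needed.
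2. **For small steps the inverse temperature is $2\beta$** (Theorem 2). Under Gumbel noise, caching halves the temperature of re-evaluation. For large steps and weak selection, the gain is a weighted sum of the autocorrelations of unselected mutation (Proposition 1).
3. **With rare mutations, a database of $M$ entries has inverse temperature $(M+1)\beta$** (Theorem 3).
4. **If $h\to\infty$, caching is annealing, with a schedule fixed by the noise.** A sharp integral test decides whether it reaches the optimum (Theorem 4). Under Gaussian noise any strict local maximum can trap it forever.
5. **In Li's autoregressive model, true quality grows like an explicit multiple of $\sqrt{\log t}$,** less an explicit multiple of $\sqrt{\log\log t}$ (Theorem 5). The leading constant exceeds that of best-of-$N$ for every positive parent–child correlation.

## 2 Setting

Except in Section 5, the candidates form a finite set $\mathcal X$, with true quality $f$ and $B=\max|f|$. The mutation operator is an irreducible Markov kernel $K$ with equilibrium $\pi_0$. Its tilts are $\pi_\gamma\propto e^{\gamma f}\pi_0$.

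A score of $x$ is $f(x)+\varepsilon$, with an independent $\varepsilon$ for every evaluation, including that of a candidate proposed before. The noise has a bounded density $g$, a survival function $\bar G(s)=\Pr(\varepsilon>s)$ that is positive everywhere, and hazard rate $h=g/\bar G$.

**Definition 1 (Cached search, regime C).** A database has $M$ slots, each holding a candidate and its recorded score. Each initial entry is scored once. At each step, choose a slot uniformly, draw $y\sim K(x,\cdot)$ from its candidate $x$, and score $y$ once. If this score exceeds the lowest recorded score, $y$ and its score overwrite that entry.

After $t$ steps the candidates are $\mathbf x_t\in\mathcal X^M$ and the lowest recorded score is $s_t$. Outside Theorems 1 and 3 we take $M=1$, which is Li's regime C, and write $x_t$ for the incumbent.

**Regime R (re-evaluated).** Here the incumbent and the proposal both receive fresh scores. We use two results of Li (2026, Lemma 1 and Theorem 1), for comparison only. For reversible $K$ and Gumbel noise of scale $b$, the stationary law is $\pi_{1/b}$. For general noise, the small-step diffusion limit has stationary law $\pi_{\beta_R}$, where $\beta_R=4\int g^2$ is four times the density of the noise difference at zero.

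**Assumption (reversibility).** From Section 3.2 on, $K$ is reversible with respect to $\pi_0$. We write $x\sim y$ if $K(x,y)>0$ and call such a pair an edge. Loops are allowed.

## 3 Limit law of cached search

Throughout this section $h(s)\to\beta\in[0,\infty)$ as $s\to\infty$. This covers Gumbel, logistic, Laplace and exponential noise, and also Student and log-normal noise, for which $\beta=0$.

### 3.1 A plateau without a stationary law

Put
$$w(x)=e^{\beta f(x)},\qquad r(x)=\sum_yK(x,y)w(y),\qquad r(\mathbf x)=\frac1M\sum_{i=1}^Mr(x^i).$$
Let $Q$ be the kernel on $\mathcal X^M$ that draws $y$ with probability proportional to $\sum_iK(x^i,y)w(y)$ and writes it into a uniformly chosen slot. A child can overwrite its own parent, so $Q$ is irreducible. Let $\nu$ be its stationary law and $(X_j)_{j\in\mathbb Z}$ a stationary $Q$-chain.

The kernel $Q$ describes the accepted moves at high scores. To describe the state at a given budget we must also account for how long each state is held. Let $\xi_0,\xi_1,\dots$ be standard exponential, let $\Pr(V_i\le u)=u^M$ on $[0,1]$, and take these variables and the chain mutually independent. Define
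$$p_j=\xi_jV_1\cdots V_j,\qquad \ell=\log\Bigg(1+\frac{p_0/r(X_0)}{\sum_{j\ge1}p_j/r(X_{-j})}\Bigg).$$

**Theorem 1 (Limit law).** *From every start, $\mathbf x_t$ converges in law to the probability distribution*
$$\mu(\mathbf x)=M\,\nu(\mathbf x)\,\mathbb E[\ell\mid X_0=\mathbf x].\tag{1}$$

*Proof sketch.* At high scores, the successive values of $-\log\bar G(s_t)$ form a Poisson process of rate $M$. The holding times grow geometrically, and $\ell$ is the length of one holding interval on a logarithmic time axis. Formula (1) weights each state by that length. The full proof is in Appendix A.

Write $\ell_0=\log(1+p_0/\sum_{j\ge1}p_j)$ for the value of $\ell$ when $r$ is constant. Since $\mu$ has mass one, $M\,\mathbb E\ell_0=1$.

Two cases with $M=1$ follow at once. If $K(x,\cdot)=\pi_0$, then $\mu=\pi_\beta$, the known limit of best-of-$N$. If $\beta=0$, then $\mu=\pi_0$ for every $K$: with such heavy-tailed noise, cached search eventually loses its whole gain over unselected mutation.

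### 3.2 Small steps: twice the hazard rate

For $M=1$ we have $Q(x,y)=K(x,y)w(y)/r(x)$, which is reversible with respect to
$$\nu(x)\propto\pi_0(x)\,w(x)\,r(x).\tag{2}$$

**Theorem 2 (Doubling).** *If $|f(y)-f(x)|\le\delta$ whenever $x\sim y$, then for every $x$,*
$$(1-3\beta\delta)\,e^{-2\beta\delta}\;\le\;\frac{\mu(x)}{\pi_{2\beta}(x)}\;\le\;(1+3\beta\delta)\,e^{2\beta\delta}.$$

*Proof.* We have $|\log(r/w)|\le\beta\delta$, so (2) gives $|\log(\nu/\pi_{2\beta})|\le2\beta\delta$. It remains to bound $\mu/\nu$.

For $c<1$ put $A_c=\sum_{j\ge0}e^{cj}p_j$ and $\ell_c=\log\big(A_c/(A_c-p_0)\big)$. Choose $\theta\in(0,1)$ with $e^{c\theta}<1+\theta$. Then
$$\mathbb EA_c^\theta\le\mathbb E\xi_0^\theta\sum_j\Big(\frac{e^{c\theta}}{1+\theta}\Big)^j<\infty.$$
Together with $A_c\ge\xi_0$, this shows that $\log A_c$ is integrable. Now $A_c-p_0=e^cV_1A_c'$, where $A_c'$ has the law of $A_c$. Hence
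$$\mathbb E\ell_c=-c-\mathbb E\log V_1=1-c.$$

Along an edge, $\log r$ changes by at most $\eta=3\beta\delta$. Thus $r(X_0)/r(X_{-j})\in[e^{-\eta j},e^{\eta j}]$ on every path. It follows that $\ell\le\ell_{-\eta}$ and, if $\eta<1$, that $\ell\ge\ell_\eta$. Both bounds are independent of the chain, so (1) gives $1-\eta\le\mu/\nu\le1+\eta$. For $\eta\ge1$ the lower bound is trivial. ∎

The bound concerns the limit law itself, with no diffusion approximation. It involves neither the size of $\mathcal X$, nor the range of $f$, nor the mixing time of $K$.

**Example 1 (Bit flips).** Let $\mathcal X=\{-1,1\}^n$ and $f(x)=n^{-1/2}\sum_ix_i$, and let a mutation flip one random coordinate. Under $\pi_\gamma$, quality has mean $\sqrt n\tanh(\gamma/\sqrt n)$ and variance at most one. With Gumbel noise of scale $b$, regime R and best-of-$N$ from $\pi_0$ both plateau at $1/b+O(1/n)$. Cached search plateaus at $2/b+O(n^{-1/2})$.

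**Which regime is colder?** The minimum of two noise draws has density $2g\bar G$. The two small-step inverse temperatures can therefore be written as
$$\beta_R=2\,\mathbb E\,h\big(\min(\varepsilon,\varepsilon')\big),\qquad \beta_C=2\,h(\infty).$$
So $\beta_C\ge\beta_R$ if the hazard rate is nondecreasing on the support, which includes log-concave noise. The inequality reverses if the hazard rate is nonincreasing.

**Table 1.** Small-step inverse temperatures for noise of unit scale. The Gaussian case of regime C is treated in Section 4.

| noise | best-of-$N$ | R (re-evaluated) | C (cached) |
|---|---|---|---|
| Cauchy | 0 | $2/\pi$ | 0 |
| exponential | 1 | 2 | 2 |
| Gumbel, Laplace | 1 | 1 | 2 |
| logistic | 1 | $2/3$ | 2 |
| Gaussian | $\infty$ | $2/\sqrt\pi$ | $\infty$ |

### 3.3 Large steps: inheritance

Independent proposals give $\beta$ and small steps give $2\beta$. Between these cases, the benefit of caching depends on how much quality a child inherits.

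**Proposition 1.** *(a) Fix $K$ and a nonconstant $f$. Let $\rho_j$ be the lag-$j$ autocorrelation of $f$ along a stationary $K$-chain. Then*
$$\lim_{\beta\downarrow0}\frac{\mathbb E_\mu f-\mathbb E_{\pi_0}f}{\mathbb E_{\pi_\beta}f-\mathbb E_{\pi_0}f}=\sum_{j\ge0}2^{-j}\rho_j .$$
*If $\rho_j=\rho^j$, the limit is $2/(2-\rho)$.*

*(b) Suppose $\mathcal X$ is totally ordered, $f$ is nondecreasing, and $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ for $x<x'$ and $y<y'$. Then $\mu/\pi_\beta$ is nondecreasing for every $\beta$. In particular, under Gumbel noise the limiting quality of regime C stochastically dominates that of regime R.*

*Proof.* (a) We first compute the mean normalised weights. Define $a_j=\xi_j+V_{j+1}\xi_{j+1}+V_{j+1}V_{j+2}\xi_{j+2}+\cdots$, so that $a_j=\xi_j+V_{j+1}a_{j+1}$. A uniform variable times an independent Gamma(2) variable is standard exponential. Hence Gamma(2) is the unique fixed law of this contracting recursion, and is the law of $a_j$.

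The ratio $b_j=V_{j+1}a_{j+1}/a_j$ is then uniform and independent of $a_j$. By backward induction the $b_j$ are independent. Since $p_j/\sum_ip_i=b_0\cdots b_{j-1}(1-b_j)$, this weight has mean $2^{-j-1}$. Likewise $p_j/\sum_{i\ge1}p_i$ has mean $2^{-j}$ for $j\ge1$.

Centre $f$ under $\pi_0$. Then $\log r=\beta Kf+O(\beta^2)$ and $Q^j=K^j+O(j\beta)$. By reversibility, the backward chain also has kernel $Q$. Expanding
$$\ell=\log\sum_{j\ge0}\frac{p_j}{r(X_{-j})}-\log\sum_{j\ge1}\frac{p_j}{r(X_{-j})}$$
and taking conditional means gives
$$\frac\mu\nu=1-\beta\sum_{j\ge0}2^{-j-1}(K^{j+1}-K^{j+2})f+O(\beta^2).$$
By (2), $\nu/\pi_0=1+\beta(f+Kf)+O(\beta^2)$. Multiplying, $\mu/\pi_0=1+\beta\sum_j2^{-j}K^jf+O(\beta^2)$. Compare this with $\pi_\beta/\pi_0=1+\beta f+O(\beta^2)$.

(b) The inequality on $K$ is preserved by scaling rows and columns, so $Q$ satisfies it too. Both kernels are therefore stochastically monotone, and $r=Kw$ is nondecreasing. By (1) and (2), $\mu(x)/\pi_\beta(x)$ is proportional to
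$$\mathbb E\big[r(x)\log\big(1+R/r(x)\big)\,\big|\,X_0=x\big],\qquad R=\frac{p_0}{\sum_{j\ge1}p_j/r(X_{-j})}.$$
Under a monotone coupling of the backward chains, $R$ is nondecreasing in $x$. The function $r\log(1+R/r)$ increases in both arguments. ∎

### 3.4 Databases

On a finite space, the counterpart of a kernel close to the identity is $K_\epsilon=(1-\epsilon)I+\epsilon K$, under which most proposals are copies of their parent. Quality steps may now have any size.

**Theorem 3 (Database size).** *Let $\mu_\epsilon$ be the limit law (1) for $K_\epsilon$ and a database of size $M$. For every $x$,*
$$\lim_{\epsilon\downarrow0}\mu_\epsilon(x,\dots,x)=\pi_{(M+1)\beta}(x).$$

*Proof.* Let $Q_\epsilon$ and $\nu_\epsilon$ correspond to $K_\epsilon$. The kernel $Q_0$ is a Moran process: it copies an entry, chosen proportionally to $w$, into a uniform slot. It is absorbed in the constant databases in bounded expected time. Since $Q_\epsilon=Q_0+O(\epsilon)$, the law $\nu_\epsilon$ gives the nonconstant databases mass $O(\epsilon)$.

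Fix $y\ne x$ and put $\phi=w(y)/w(x)$. From $(x,\dots,x)$, one copy of $y$ appears with probability $\epsilon K(x,y)\phi+O(\epsilon^2)$. Under $Q_0$, the number of copies then moves up and down with odds $\phi:1$. So $y$ takes over with probability $\psi(\phi)=1/\sum_{i=0}^{M-1}\phi^{-i}$.

The $Q_\epsilon$-chain watched only on constant databases thus moves from $x$ to $y$ with probability $\epsilon\,q(x,y)+O(\epsilon^2)$, where $q(x,y)=K(x,y)\,\phi\,\psi(\phi)$. Its stationary law is $\nu_\epsilon$ conditioned on those databases, and converges to the stationary law of the irreducible rates $q$. For $x\sim y$,
$$\frac{q(x,y)}{q(y,x)}=\frac{\pi_0(y)}{\pi_0(x)}\,\phi^2\,\frac{\psi(\phi)}{\psi(1/\phi)}=\frac{\pi_0(y)}{\pi_0(x)}\,\phi^{M+1}.$$
Hence $\nu_\epsilon(x,\dots,x)\to\pi_{(M+1)\beta}(x)$.

Finally, $\Pr(X_{-j}=\dots=X_0)\to1$ for each $j$, and ratios of values of $r$ are at most $e^{2\beta B}$. So $\ell-\ell_0$ is bounded and tends to zero in probability. By (1), $\mu_\epsilon-\nu_\epsilon\to0$. ∎

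## 4 Light tails: caching as annealing

In this section $h(s)\to\infty$, and $h$ is nondecreasing and Lipschitz on some half-line. Gaussian noise is an example.

### 4.1 The recorded score as a clock

Let $(X_n,S_n)_{n\ge0}$ now denote the successive incumbents and their recorded scores. Then $S_n\uparrow\infty$. Set $S_{-1}=-\infty$ and
$$Z_s=X_n\quad\text{for }S_{n-1}\le s<S_n .$$
Thus $Z_s$ is the first incumbent whose recorded score exceeds $s$.

**Lemma 1 (Score clock).** *The process $Z$ is a Markov chain in continuous time, with rates*
$$q_s(x,y)=h(s-f(x))\,\frac{K(x,y)\bar G(s-f(y))}{r_s(x)},\qquad r_s(x)=\sum_zK(x,z)\bar G(s-f(z)).$$

*Proof.* Given the history up to $(X_n,S_n)=(x,s)$, for $s'\ge s$ we have
$$\Pr(X_{n+1}=y,\ S_{n+1}>s')=K(x,y)\bar G(s'-f(y))/r_s(x).$$
So, given the path of $Z$ up to $s$ with $Z_s=x$, the recorded score of that incumbent is a fresh score of $x$ conditioned to exceed $s$. The clock reaches it at rate $h(s-f(x))$. The law of the next incumbent is the display with $s'=s$. ∎

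In this clock the cooling schedule is deterministic, although the recorded score after $t$ steps is random and depends on the path.

### 4.2 When the optimum is found

Give the edge $x\sim y$ the height $H(x,y)=f(x)+f(y)$. Put
$$W(x)=\max_{y\sim x}H(x,y),\qquad \mathcal T=\arg\max W .$$
If $K(x,x)>0$ for every $x$, then $\mathcal T$ is the set of maximisers of $f$. In general it consists of the endpoints of the highest edges, and can miss a best candidate whose neighbours are all poor.

For $x\notin\mathcal T$, let $b(x)$ be the largest $c$ such that some path from $x$ to $\mathcal T$ uses only edges of height at least $c$. The depth of the landscape is
$$D=\max_{x\notin\mathcal T}\big(W(x)-b(x)\big),$$
with $D=0$ if $\mathcal T=\mathcal X$.

**Theorem 4 (Cooling criterion).** *We have $\Pr(x_t\in\mathcal T)\to1$ from every start if and only if*
$$\int^\infty h(s)\,e^{-Dh(s)}\,\mathrm ds=\infty.\tag{3}$$
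*More precisely, if $x\notin\mathcal T$ and the integral converges with $W(x)-b(x)$ in place of $D$, then with positive probability a search started at $x$ never has an incumbent in $\mathcal T$.*

The proof is in Appendix A. If $\bar G(a_t)=1/t$, condition (3) reads $\sum_tt^{-1}e^{-Dh(a_t)}=\infty$. This is the series of Hajek (1988) with an extra factor $1/t$, which reflects the need to set a new record at every move.

If $h(s)=\alpha\log s$ for large $s$, the search succeeds exactly when $\alpha D\le1$. Under Gaussian noise of any variance it succeeds only when $D=0$.

**Corollary 1 (Noise laws that always work).** *Let $h$ be any hazard rate that is eventually monotone and Lipschitz. The following are equivalent.*

1. *For every finite $\mathcal X$, every $f$, every irreducible reversible $K$ with positive diagonal, and every start, $\Pr(f(x_t)=\max f)\to1$.*
2. *$h(s)\to\infty$ and $\liminf_{s\to\infty}h(s)/\log s=0$.*

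*Proof.* Under 2, for a large fixed $s_*$, the integral (3) over $[s_*,s]$ is at least $(s-s_*)e^{-Dh(s)}$. This is unbounded for every $D$, so 1 holds.

If $h$ has a finite limit, the law (1) has full support, so 1 fails. If $h(s)\ge\alpha\log s$ eventually, with $\alpha>0$, the integral converges for $D>1/\alpha$. A three-point path with loops and qualities $0,-D,1$ has depth $D$, so 1 fails again. ∎

Best-of-$N$ with full support needs only $h\to\infty$. Iteration adds an upper limit on the growth of $h$.

## 5 Unbounded quality: a growth law

In Li's simulation model the state is the quality itself. A proposal is $y=\rho x+\sqrt{1-\rho^2}\,z$ with $z$ standard normal, and the noise is $N(0,\sigma^2)$. Li observes that cached search keeps improving in this model and leaves the rate open.

**Theorem 5 (Growth law).** *Let $0<\rho<1$, $\sigma>0$ and $v=1-\rho^2+\sigma^2$. From any start,*
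$$x_t=(1+\rho)\sqrt{\frac{2\log t}{v}}-\Bigg(\sigma\sqrt{\frac{1+\rho+\sigma^2}{1-\rho+\sigma^2}}+o_P(1)\Bigg)\sqrt{\frac{\log\log t}{v}},$$
*where $o_P(1)$ tends to zero in probability. Almost surely, $x_t/s_t\to(1+\rho)/(1+\rho+\sigma^2)$.*

The proof is in Appendix A.

**The leading term.** Here $\pi_\gamma=N(\gamma,1)$ and $h(u)\sim u/\sigma^2$. The theorem gives $x_t\sim(1+\rho)\,h(s_t-x_t)$. The effective inverse temperature is thus $1+\rho$ times the hazard rate at the current score inflation, and the factor two returns as $\rho\to1$.

Best-of-$t$ from $\pi_0$ grows like $\sqrt{2\log t/(1+\sigma^2)}$. At matched evaluations, caching therefore wins by the asymptotic factor $(1+\rho)\sqrt{(1+\sigma^2)/v}$.

**The second term.** An incumbent whose true quality is unusually low for its score has poor children and is slow to be replaced. The proof shows that the incumbent at a fixed budget is, to leading order, the most extreme of roughly $\sqrt{\log t}$ recent ones in this respect.

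**Comparison with Li's simulation.** For $\rho=0.9$ and $t=32{,}768$, Li reports mean qualities $4.26$ ($\sigma=1$) and $10.41$ ($\sigma=1/3$). Our leading term gives $7.9$ and $15.8$, and the two terms together give $5.7$ and $12.9$. At this budget the second term is large, and the expansion still overshoots.

## 6 Related work

**Noise tails in independent sampling.** The closest result is the hazard trichotomy of Gui et al. (2026, Theorem 3.3). For bounded rewards, the limiting value of best-of-$N$ is the mean of the prior tilted at the asymptotic slope of $-\log g$, which may be zero, finite or infinite. Li (2026, Proposition 1) treats Gumbel and Gaussian noise, and Kwa et al. (2024) treat heavy tails. These results concern proposals that ignore the incumbent. With inheritance, the finite case has a different temperature and the infinite case can fail to find the optimum.

**Search without re-evaluation.** Arnold and Beyer (2002) found on the noisy sphere that an overvalued parent can help. Antipov and Doerr (2025) prove that omitting re-evaluation makes the (1+1) EA far more tolerant of prior noise on LeadingOnes. Hu and Tang (2026) discuss lock-in in LLM loops but do not model its dynamics. Random adaptive walks on rough Mount Fuji landscapes are record processes of a similar kind, and Park et al. (2015) show that exponential tails are critical for their length on a linear landscape. We know of no earlier limit law for a cached incumbent under a general mutation operator.

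**Borrowed tools.** That the normalised kernel $K(x,y)w(y)$ locally targets $w^2$ is known from informed MCMC proposals (Zanella, 2020). Theorems 1 and 2 add the link to cached search and the control of holding times. The Poisson structure of records is classical (Resnick, 1987). The reduction to fixation probabilities in Theorem 3 is the standard rare-mutation argument (Sella and Hirsh, 2005; Fudenberg and Imhof, 2006).

Depth criteria for annealing are due to Hajek (1988) and, for rates known up to constants, Tsitsiklis (1989). The new step in Section 4 is Lemma 1, which places cached search in that class. Our direct proof of the criterion adapts the cut-balance argument of Connors and Kumar (1988).

## 7 Discussion and limitations

**What to measure.** The two regimes respond to different features of a verifier. Re-evaluation depends on the bulk of the noise, through $\int g^2$, while caching depends on its upper tail. Mixing in rare heavy-tailed errors barely changes $\beta_R$ but sends $\beta_C$ to zero. Under Gumbel noise and weak selection, Proposition 1(a) predicts the ratio of the two limiting gains from unselected walks alone.

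**Limitations.** Each limit law takes the budget to infinity first. When $h\to\beta$, only about $M\log t$ proposals are accepted in $t$ steps, so a slowly mixing operator may need a very large budget to approach its plateau. We prove no finite-budget advantage for caching and report no new experiments.

The noise is assumed additive, unbounded above and independent across evaluations. This excludes bounded minibatch scores, a reused evaluation set, and databases that refuse to score a duplicate. The factor $M+1$ is proved for rare mutations, and the cooling criterion for a single incumbent.

## References

- D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. *IJCAI*, 2025. arXiv:2409.00306.
- D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Transactions on Evolutionary Computation*, 6(1):30–41, 2002.
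- D. P. Connors and P. R. Kumar. Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probability in the Engineering and Informational Sciences*, 2, 1988.
- D. Fudenberg and L. A. Imhof. Imitation processes with small mutations. *Journal of Economic Theory*, 131:251–262, 2006.
- C. Gui, Y. Shao, L. Li, J. Guo and M. Wang. Whether or where? Tail calibration signals finite-budget reward hacking in best-of-$N$ selection. arXiv:2610.34375, 2026.
- B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.
- L. Hu and Y. Tang. The winner's curse in LLM self-improvement loops: selection noise, lock-in, and acceptance rules. arXiv:2610.09239, 2026.
- T. Kwa, D. Thomas and A. Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. arXiv:2407.14503, 2024.
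- X. Li. Verifier noise is a temperature: testing tilt predictions in finite-budget LLM-guided search. arXiv:2611.09699, 2026.
- S.-C. Park, I. G. Szendro, J. Neidhart and J. Krug. Phase transition in random adaptive walks on correlated fitness landscapes. *Physical Review E*, 91, 2015. arXiv:1408.4856.
- S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
- G. Sella and A. E. Hirsh. The application of statistical physics to evolutionary biology. *PNAS*, 102(27):9541–9546, 2005.
- J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research*, 14(1):70–90, 1989.
- G. Zanella. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 115:852–865, 2020.

## A Proofs

### Theorem 1

*Step 1: the limit process.* Let $I_t$ be the slot with the lowest score. Given the history of $(\mathbf x_t,I_t,s_t)$, the other recorded scores are independent, and each is a fresh score of its candidate conditioned to exceed $s_t$. This holds initially. After an acceptance, all $M$ scores are independent and conditioned to exceed the old threshold. Revealing their minimum and its slot restores the property. Hence $(\mathbf x_t,I_t,s_t)$ is Markov.

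Since $h\to\beta$, we have $\bar G(s-a)/\bar G(s)\to e^{\beta a}$ for each $a$. From a state $(\mathbf x,I,s)$ with $s\to\infty$, this has three consequences.

- The wait for an acceptance is geometric with parameter $(1+o(1))\bar G(s)r(\mathbf x)$, and is independent of the outcome.
- The law of the accepted candidate tends to the law proportional to $\sum_iK(x^i,y)w(y)$.
- If $S$ is a score of $y$ conditioned to exceed $s$, then $\bar G(S-f(y))/\bar G(s-f(y))$ is uniform. So $\bar G(S)/\bar G(s)$ is asymptotically uniform. In the limit, the new lowest slot is uniform, and $\bar G(s)$ is multiplied by an independent maximum of $M$ uniforms.

Define a limit process with state $(\mathbf x,I,\Gamma)$ as follows. It waits a time $\xi e^\Gamma/r(\mathbf x)$, with $\xi$ standard exponential. It then overwrites slot $I$ using the law above, draws a new uniform $I$, and adds to $\Gamma$ an independent exponential of rate $M$. This process does not explode, and almost surely has no jump at any given time.

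Put $\Gamma^{(n)}=-\log(n\bar G(s_n))$. Suppose $(\mathbf x_n,I_n,\Gamma^{(n)})$ converges in law along a sequence of $n$, and $t/n\to L>1$. Apply the three statements successively to each jump after step $n$. They show that $\mathbf x_t$ converges in law to the database at time $L$ of the limit process, started at time 1 from the limiting law.

The variables $\Gamma^{(n)}$ are tight. Indeed, $s_n$ is within $B$ of the $M$-th largest of $M+n$ independent noise draws, and $n\bar G$ evaluated at that draw converges in law to Gamma($M$).

*Step 2: a scale-invariant version.* The marks $(\mathbf x,I)$ form an irreducible chain with stationary law $\nu\otimes\text{uniform}$. In stationarity, their first component is the $Q$-chain.

Take a Poisson process $(\Gamma_j)_{j\in\mathbb Z}$ of rate $M$ on $\mathbb R$. Attach an independent stationary sequence of marks $(X_j,I_j)$ and independent standard exponentials $\xi_j$. Set
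$$T_n=\sum_{j<n}\xi_je^{\Gamma_j}/r(X_j),\qquad X^*(\theta)=X_n\ \text{ for }T_n\le\theta<T_{n+1}.$$
The sums converge almost surely. The marked point process is translation invariant, and a translation by $u$ multiplies every $T_n$ by $e^u$. So the laws of $X^*$ and of its jump times are invariant under scaling of time.

Let $\Pr^0$ be the Palm law, under which $\Gamma_0=0$. Campbell's formula gives, for every $\theta>0$,
$$\Pr(X^*(\theta)=\mathbf x)=M\int_{\mathbb R}{\Pr}^0\big(X_0=\mathbf x,\ e^uT_0\le\theta<e^uT_1\big)\,\mathrm du=M\,\mathbb E^0\Big[\mathbf 1\{X_0=\mathbf x\}\log\frac{T_1}{T_0}\Big].$$
Under $\Pr^0$, the sequence $(\xi_{-j}e^{\Gamma_{-j}})_{j\ge0}$ has the law of $(p_j)$ and is independent of the marks. The right side is therefore (1), and $\mu$ is a probability law.

*Step 3: coupling.* Start the limit process at time 1 with $\Gamma$ in a fixed compact set. As a function of the level $u$, the mark of the last point at or below $u$ is an irreducible finite chain in continuous time. Run this chain and its counterpart from Step 2 independently until they agree. From that level on, give both processes the same points, marks and exponentials.

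The coupling level is tight, uniformly over the starts considered. So are the two times at which the processes enter their first common point. If both times are at most $C$, the later paths differ by a time shift of at most $C$. For $L>2C$ they then agree at time $L$, unless $X^*$ jumps in $[L-C,L+C]$. By scale invariance, this has the probability of a jump in $[1-C/L,1+C/L]$, which tends to zero as $L\to\infty$.

Thus the law at time $L$ tends to $\mu$, uniformly over compact sets of starts. To finish, choose a compact set by the tightness in Step 1, and then a large $L$. Apply Step 1 with $n=\lfloor t/L\rfloor$ along convergent subsequences. Every limit point of the law of $\mathbf x_t$ is then arbitrarily close to $\mu$. ∎

### Theorem 4

Assume $\mathcal T\ne\mathcal X$, since otherwise there is nothing to prove. Fix $s_*$ such that $h$ is at least 1, nondecreasing and Lipschitz on $[s_*-B,\infty)$. We work with $s\ge s_*$, and $\asymp$ hides constants independent of $s$.

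For $|a|\le B$ we have $\bar G(s-a)/\bar G(s)=\exp\int_{s-a}^sh\asymp e^{ah(s)}$. By Lemma 1,
$$q_s(x,y)\asymp h(s)\,e^{-(W(x)-H(x,y))h(s)}\qquad(x\sim y).\tag{4}$$
For real $c$, define
$$O_x(c)=\int_{s_*}^\infty\mathbf 1\{Z_s=x\}\,h(s)\,e^{-(W(x)-c)h(s)}\,\mathrm ds.$$

**Lemma 2 (Cut balance).** *Fix $c$. Almost surely, no edge of height at least $c$ joins a state with $O_x(c)=\infty$ to a state with $O_y(c)<\infty$. The same holds within a subset $\mathcal Y$ for the chain whose jumps out of $\mathcal Y$ are suppressed.*

*Proof.* Fix a set $A$ whose highest boundary edge has height $c^*\ge c$. Give a jump at level $s$ the weight $\omega(s)=e^{-(c^*-c)h(s)}$, which is bounded and nonincreasing. Exits from $A$ and entries into $A$ alternate, so their total weights are both finite or both infinite.

By Lévy's conditional Borel–Cantelli lemma, the total weight of the jumps $x\to y$ is almost surely finite if and only if its compensator $\int\omega(s)\mathbf 1\{Z_s=x\}q_s(x,y)\,\mathrm ds$ is finite. By (4), for a boundary edge in either direction, this compensator is at most a constant times $O_x(c)$. For a highest boundary edge it is comparable to $O_x(c)$.

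On the event $\{x:O_x(c)=\infty\}=A$, the exits would therefore have infinite weight and the entries finite weight. So this event is null. There are finitely many sets $A$. The same argument applies within $\mathcal Y$. ∎

*Necessity.* Let $x\notin\mathcal T$ and $c=b(x)$, and suppose $\int^\infty he^{-(W(x)-c)h}<\infty$. Let $\mathcal Y$ be the set reachable from $x$ by edges of height greater than $c$. It is disjoint from $\mathcal T$.

Consider the chain confined to $\mathcal Y$ and started from $x$ at level $s_*$. By assumption $O_x(c)<\infty$. Lemma 2 then gives $O_y(c)<\infty$ for every $y\in\mathcal Y$.

Edges leaving $\mathcal Y$ have height at most $c$. By (4), the integral $J$ of the suppressed rates along the confined path is at most a constant times $\sum_{y\in\mathcal Y}O_y(c)$, so it is finite. The original chain therefore stays in $\mathcal Y$ with probability $\mathbb Ee^{-J}>0$. A search started at $x$ has $S_0>s_*$ with positive probability, and every incumbent is a value of $Z$. This proves the last statement of the theorem, and with it the necessity of (3).

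*Sufficiency, step 1: $\mathcal T$ is visited at arbitrarily high levels.* By (3), on each path some $x$ has $O_x(c)=\infty$ for $c=W(x)-D$. Either $x\in\mathcal T$, or a path with edges of height at least $c$ joins $x$ to $\mathcal T$. Only finitely many values of $c$ arise. Lemma 2 therefore gives, almost surely, some $z\in\mathcal T$ with $O_z(c)=\infty$.

*Step 2: descents are unlikely.* The rates $q_s$ are reversible with respect to
$$m_s(x)=\pi_0(x)\,\frac{h(s)}{h(s-f(x))}\,\frac{\bar G(s-f(x))\,r_s(x)}{\bar G(s)^2}\asymp e^{W(x)h(s)}.$$
For almost every $s$,
$$|\partial_s\log m_s(x)|\le2\big(h(s+B)-h(s-B)\big)+h'(s)+h'(s-f(x)).$$
Suppose $s\le s'$ and $h(s')\le h(s)+1$. The integral of the right side over $[s,s']$ is at most $(4B+2)\big(h(s'+B)-h(s-B)\big)$, which is bounded because $h$ is Lipschitz.

For any initial law, the ratio $u_s(x)=\Pr(Z_s=x)/m_s(x)$ satisfies
$$\partial_su_s(x)=\sum_yq_s(x,y)\big(u_s(y)-u_s(x)\big)-u_s(x)\,\partial_s\log m_s(x).$$
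The sum is nonpositive at a maximiser of $u_s$. By Grönwall's inequality, $\max u$ grows by a bounded factor on $[s,s']$. Hence
$$\Pr(Z_{s'}=y\mid Z_s=x)\le Ce^{-(W(x)-W(y))h(s)}.\tag{5}$$

Let $\gamma$ be the least positive difference between values of $W$. For large integers $k$, let $\sigma_k$ be the first level above $s_*$ at which $h=k$. Apply (5) at the first visit to each state during $[\sigma_k,\sigma_{k+1}]$. This gives
$$\Pr\Big(W(Z_{\sigma_{k+1}})<\max_{\sigma_k\le s\le\sigma_{k+1}}W(Z_s)\Big)\le C'e^{-\gamma k}.$$
By Borel–Cantelli and step 1, almost surely $Z_{\sigma_k}\in\mathcal T$ for all large $k$. One more use of (5) gives $\Pr(Z_s\in\mathcal T)\to1$.

*Step 3: return to evaluations.* If $x\in\mathcal T$ and $x\sim y\notin\mathcal T$, then $H(x,y)\le W(y)\le W(x)-\gamma$. By (4), the rate of leaving $\mathcal T$ is $O(he^{-\gamma h})$, which tends to zero. So with probability tending to one, $Z$ lies in $\mathcal T$ throughout $[a_t-B-2,\,a_t+B+2]$, where $\bar G(a_t)=1/t$.

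Since $h\to\infty$, the largest of $t+1$ noise draws is $a_t+o_P(1)$. Thus $|s_t-a_t|\le B+1$ with probability tending to one. Finally, $x_t$ is the left limit of $Z$ at $s_t$. ∎

### Theorem 5

Put
$$k=\frac{1-\rho^2}{v},\qquad a=\rho(1-k),\qquad c=\frac{1-\rho}{1-a}=\frac{v}{1+\rho+\sigma^2},\qquad \tau^2=\frac{k\sigma^2}{1-a^2}.$$
Let $(X_n,S_n)$ be the successive incumbents and their scores. Define
$$d_n=S_n-S_{n-1},\qquad U_n=S_n-\rho X_n,\qquad \zeta_n=X_n-\frac{kS_n}{1-a}.$$
Direct substitution gives
$$U_n=cS_n-\rho\zeta_n,\qquad X_n=\frac{1+\rho}{v}\,U_n+\frac{\zeta_n}{c},\qquad \frac{\tau^2}{c^2}=\frac{\sigma^2(1+\rho+\sigma^2)}{v(1-\rho+\sigma^2)}.\tag{6}$$
In Steps 1 and 2, asymptotic bounds hold almost surely, with random constants.

*Step 1: accepted moves.* A proposal from $X_n$ has score $\rho X_n+R$ with $R\sim N(0,v)$. Its quality is $\rho X_n+kR+\eta$, where $\eta\sim N(0,k\sigma^2)$ is independent of $R$. It is accepted if and only if $R>U_n$. Hence
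$$X_{n+1}=aX_n+kS_{n+1}+\eta_{n+1},\qquad \int_{U_n}^{U_n+d_{n+1}}\lambda(u)\,\mathrm du=E_{n+1}.\tag{7}$$
Here the $\eta_n$ are i.i.d. $N(0,k\sigma^2)$ and the $E_n$ are i.i.d. standard exponential. The function $\lambda$ is the hazard rate of $N(0,v)$. It is increasing and satisfies $u/v\le\lambda(u)\le u^+/v+C$.

Let $Y_n=\sum_{j=1}^na^{n-j}\eta_j$. Then $Y_n=O(\sqrt{\log n})$, $E_n=O(\log n)$ and $\sum_{j\le n}E_j=n+O(\sqrt{n\log n})$. By (7),
$$\zeta_n=Y_n+a^n\zeta_0-\frac{ak}{1-a}\sum_{j=1}^na^{n-j}d_j.\tag{8}$$

Since $S_j\ge S_0$, (7) also gives $X_j\ge Y_j-O(1)$. So for $j<n$,
$$U_j+d_{j+1}=S_{j+1}-\rho X_j\le S_n+O(\sqrt{\log n}).$$
Summing the integrals in (7) yields
$$n+o(n)\le(S_n-S_0)\big(S_n^+/v+O(\sqrt{\log n})\big).$$
Thus $\liminf S_n/\sqrt n>0$. By (8), $\zeta_n\le Y_n+O(1)$, so (6) gives $\liminf U_n/\sqrt n>0$. It follows that $d_{n+1}\le vE_{n+1}/U_n=O(\log n/\sqrt n)$, and then from (8) that $\zeta_n=Y_n+o(1)$.

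Now (7) reads
$$vE_{j+1}=d_{j+1}\Big(\frac c2(S_j+S_{j+1})+O(\sqrt{\log j})\Big).$$
Summing gives $vn=cS_n^2/2+O\big((\sqrt n+S_n)\sqrt{\log n}\big)$. Therefore
$$S_n=\sqrt{2vn/c}+O(\sqrt{\log n}),\qquad U_n=\sqrt{2vcn}+O(\sqrt{\log n}).\tag{9}$$

*Step 2: the clock.* Let $T_n$ be the step at which $X_n$ becomes the incumbent, and let $N=N(t)$ satisfy $T_N\le t<T_{N+1}$. Let $\mathcal F$ be generated by the whole sequence $(X_n,S_n)$. Given $\mathcal F$, the holding times $T_{n+1}-T_n$ are independent and geometric, with parameters $P_n=1-\Phi(U_n/\sqrt v)$.

By Borel–Cantelli, they eventually lie between $n^{-2}/P_n$ and $n^2/P_n$. With $U_n^*=\max_{j\le n}U_j$, this gives $\log T_{n+1}=(U_n^*)^2/(2v)+O(\log n)$. Writing $u_t=\sqrt{2v\log t}$ and $n_t=(\log t)/c$, we obtain from (9)
$$U^*_{N-1}-o(1)\le u_t\le U_N^*+o(1),\qquad N=n_t+O(\sqrt{n_t\log n_t}).\tag{10}$$
Equations (6), (9) and (10) give $x_t\sim(1+\rho)u_t/v$ and $s_t\sim u_t/c$. This proves the almost sure statement.

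*Step 3: $U_N$ is nearly maximal.* The largest atom of a sum of independent variables is at most the largest atom of any summand. Hence
$$\Pr(N=n\mid\mathcal F)\le\max_m\Pr(T_n=m\mid\mathcal F)\;\mathbb E[T_{n+1}-T_n\mid\mathcal F]\le\frac{\min_{j<n}P_j}{P_n}.$$
If $U_n\le U_{n-1}^*-1$, the last ratio is at most $\exp(-(U_{n-1}^*-1)/v)$. This bound does not depend on $t$ and is summable in $n$ by (9). For each fixed $n$, $\Pr(N=n\mid\mathcal F)\to0$ as $t\to\infty$. Dominated convergence gives
$$\Pr(U_N>U^*_{N-1}-1)\to1.\tag{11}$$

*Step 4: Gaussian extremes.* Fix $\epsilon\in(0,1)$. Let $\Lambda=\tau\sqrt{\log n_t}$ and $l=\lfloor\sqrt{n_t}/\log n_t\rfloor$, and let $\mathcal J$ be the set of integers within $\sqrt{n_t}\log n_t$ of $n_t$. With probability tending to one:

- (i) $|Y_j|\le(1+\epsilon)\Lambda$ for every $j\in\mathcal J$;
- (ii) every run of $l$ consecutive indices in $\mathcal J$ contains a $j$ with $Y_j\le-(1-\epsilon)\Lambda$.

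Statement (i) is a union bound, since $Y_j$ is centred Gaussian with variance at most $\tau^2$.

For (ii), fix $m$ with $2a^m\le\epsilon/2$ and $(1-\epsilon/2)^2<1-a^{2m}$. Along a progression of spacing $m$ inside a run, the variables $Y_j-a^mY_{j-m}$ are i.i.d. $N(0,\tau^2(1-a^{2m}))$. Each lies below $-(1-\epsilon/2)\Lambda$ with probability at least $n_t^{-1/2+\alpha}$, for some $\alpha>0$. The probability that none does is at most $\exp(-n_t^{\alpha/2})$ for large $t$. Take a union bound over the runs, and use (i) to bound $a^m|Y_{j-m}|$ by $\epsilon\Lambda/2$.

*Step 5: conclusion.* By (10), eventually $[N-l,N]\subset\mathcal J$. The bound on $d_n$ gives $S_N-S_{N-l}=O(1)$. By (6), (i), (ii) and $\zeta_n=Y_n+o(1)$, with probability tending to one,
$$U^*_{N-1}\ge cS_N+\rho(1-\epsilon)\Lambda-O(1),\qquad U_N=cS_N-\rho\zeta_N\le cS_N+\rho(1+\epsilon)\Lambda+o(1).$$
Combine these bounds with (11). Since $\rho>0$ and $\epsilon$ is arbitrary,
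$$\zeta_N=-(1+o_P(1))\Lambda,\qquad U_N-U^*_{N-1}=o_P(\Lambda).$$
By (10), the second relation gives $U_N=u_t+o_P(\Lambda)$. Substituting into (6),
$$x_t=\frac{1+\rho}{v}\,u_t-\Big(\frac\tau c+o_P(1)\Big)\sqrt{\log\log t},$$
which is the stated expansion. ∎
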